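# Coded Acceleration in FLUE: Logarithmic for Commuting Data, Condition-Free from Code Length Four

Claude

*Autonomous unpublished manuscript*

## Abstract

FLUE (Atallah, 2024) is a federated learning algorithm that steps along coded gradients and mixes its iterates with normalized decoding weights. It was proposed together with the suggestion that a code suited to the data speeds up learning. We determine how large this speed-up can be on least squares problems when the clients share a decoding matrix. If the local Hessians commute, the best speed-up per cycle over gradient descent is $\Theta(\log n)$ for codes of length $n$. If they span the symmetric matrices, a code of length four contracts the error at a rate independent of both the condition number and the dimension, and no shorter code does. A code chosen without seeing the data gains at most a factor of two. The logarithmic example shows that Kahan's perturbation bound remains sharp for entrywise nonnegative perturbations of diagonal matrices.

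*Federated Learning, Optimization, Gradient Coding, Nonnegative Matrices*

## 1 Introduction

Gradient coding was introduced to tolerate stragglers (Tandon et al., 2017). CoDGraD (Atallah, Rahnavard and Sun, 2022) and FLUE (Atallah, 2024) turn the decoding matrix into a consensus matrix. Their convergence bounds depend on the code, and FLUE lists faster learning through coding among its key contributions. Neither paper bounds the possible gain or gives a code with a provably better order of convergence.

Two features of FLUE work against acceleration. Its mixing weights are nonnegative, so it cannot extrapolate as momentum methods do. Also, each row of weights decodes a multiple of the true gradient, so the averaged step contains no preconditioner. General lower bounds for stationary linear methods (Arjevani, Shalev-Shwartz and Shamir, 2016) use neither feature.

The closest technical work is by Kahan (1973, 1975). He proved that a perturbation $\mathbf E$ moves the eigenvalues of a Hermitian matrix of order $n$ by $O(\|\mathbf E\|\log n)$, and gave examples of this order with no sign constraint on $\mathbf E$. We use his bound and the classical device of a triangular Toeplitz matrix with a logarithmic symbol. Our contribution is to make the Hermitian matrix diagonal and the perturbation nonnegative in the same basis, as FLUE requires. To our knowledge no such example was known.

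Our length-four code draws on stabilization by zero-mean or rotational terms (Meerkov, 1980; Crauel, Damm and Ilchmann, 2007). It also draws on the fact that products of positive definite matrices can have eigenvalues with negative real part (Ballantine, 1968). Those stabilization mechanisms preserve the trace, so their rate is limited by the mean eigenvalue. Ours is not.

### Key Contributions

- For commuting Hessians, no code of length $n$ gains more than $O(\log n)$ per cycle, and this order is attained.
- For spanning Hessians, length four is necessary and sufficient for a contraction factor independent of the problem.
- For codes fixed in advance, a whole cycle is slower in the worst case than two uncoded gradient steps.

Section 2 gives the problem and Section 3 the algorithm. Section 4 states the matrix construction, Section 5 states the rates, and Section 6 concludes. Appendices A–D contain the proofs, and Appendix E collects the known facts that they use.

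## 2 Problem Setup

We use the consistent least squares problem on which FLUE was simulated.

**Assumption 1.** There are $p\ge4$ data partitions with losses
$$f_l(\mathbf x)=\tfrac12\|\mathbf F_l\mathbf x-\mathbf y_l\|^2,\qquad \mathbf y_l=\mathbf F_l\mathbf x_o,\qquad \mathbf x\in\mathbb R^d .$$
Write $\mathbf H_l=\mathbf F_l^T\mathbf F_l$. The matrix $\mathbf H=\sum_l\mathbf H_l$ has extreme eigenvalues $0<\mu\le L$, and $\kappa=L/\mu$.

The data are *commuting* if the $\mathbf H_l$ commute, as for identical clients. They are *spanning* if the $\mathbf H_l$ span the symmetric $d\times d$ matrices. Generic data are spanning once $p\ge d(d+1)/2$, even with one data point per partition.

Gradient descent with its best constant step contracts by $1-2/(\kappa+1)$.

We write $\rho(\cdot)$ for the spectral radius and $|\cdot|$ for the entrywise absolute value. A real matrix is *Metzler* if its off-diagonal entries are nonnegative. Its eigenvalue of largest real part, the *Perron root*, is real and is at least every diagonal entry.

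## 3 Main Algorithm

### Forming the Matrices $\mathbf B$ and $\bar{\mathbf A}$

A *code of length $n$* consists of a step size $\alpha>0$ and two matrices.

- The encoding matrix $\mathbf B\in\mathbb R^{n\times p}$ has rank less than $\min(n,p)$.
- The mixing matrix $\bar{\mathbf A}\in\mathbb R^{2n\times2n}$ is stochastic, indecomposable and aperiodic. Each of its rows has the form $(\mathbf a_+,\mathbf a_-)/\|\mathbf a\|_1$, where the row vector $\mathbf a$ satisfies $\mathbf a\mathbf B=\mathbf 1^T$ and has positive and negative parts $\mathbf a_\pm\ge0$.

### FLUE: Special Form with Common Decoding

We study the form without surpluses, with the same $\bar{\mathbf A}$ and the same initial values at every client. A cycle has $2n$ communication rounds, which we call *slots*. After absorbing the server's averaging factor into $\alpha$, cycle $k$ is
$$\mathbf x_i(k+1)=\sum_{j=1}^{2n}\bar A_{ij}\mathbf x_j(k)-\alpha\sum_{l=1}^pB_{il}\nabla f_l(\mathbf x_i(k)),\qquad 1\le i\le2n .$$
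Here $B_{n+i,l}=-B_{il}$, so the last $n$ slots take ascent steps.

The *active* slots are the $m\le2n$ slots in the closed class of $\bar{\mathbf A}$. They never read the other slots. Let $\mathbf A$ be the restriction of $\bar{\mathbf A}$ to them, and let $\boldsymbol\pi>0$ be its stationary distribution. Each cycle multiplies the active errors $\mathbf x_i-\mathbf x_o$ by
$$\mathbf M=\mathbf A\otimes\mathbf I_d-\operatorname{diag}(\mathbf C_i),\qquad \mathbf C_i=\alpha\sum_lB_{il}\mathbf H_l .$$
By decoding, each $\sum_jA_{ij}\mathbf C_j$ is a positive multiple of $\mathbf H$. Hence
$$\sum_j\pi_j\mathbf C_j=\bar\alpha\,\mathbf H\quad\text{for some }\bar\alpha>0. \tag{1}$$
The asymptotic contraction factor is $\rho(\mathbf M)$. The *speed-up* per cycle over gradient descent is $(\kappa+1)(1-\rho(\mathbf M))/2$.

## 4 Convergence Analysis

For commuting data, $\mathbf M$ splits into blocks $\mathbf A-\operatorname{diag}(\boldsymbol\beta)$. Acceleration requires a stable block with a large average step $\boldsymbol\pi^T\boldsymbol\beta$. If $\mathbf A$ is reversible, the block is self-adjoint in the $\boldsymbol\pi$-weighted inner product, and stability forces every $\beta_j\le2$. In general, Kahan's argument gives $\beta_j=O(\log m)$ (Lemma 7). Our main construction attains this order.

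**Theorem 1.** There is an absolute constant $c>0$ with the following property. For every sufficiently large $n$, there are an entrywise positive stochastic matrix $\mathbf A$ of order at most $n$ and a positive vector $\boldsymbol\beta$ such that
$$\rho(\mathbf A-\operatorname{diag}(\boldsymbol\beta))\le\tfrac18,\qquad \boldsymbol\pi^T\boldsymbol\beta\ge c\log n .$$

The proof is in Appendix A. The same matrix describes decentralized gradient descent on a directed network with scalar quadratic losses. That method can therefore be stable with a step of order $\log n$ times the reciprocal of the largest local curvature.

## 5 Convergence Rate

**Theorem 2 (commuting data).**

(a) On commuting data, every code of length $n$ satisfies
$$\rho(\mathbf M)\ge1-\frac{3+\lceil\log_2n\rceil}{\kappa}.$$

(b) For every sufficiently large $n$, there are $\eta_n\in(0,1)$ and a code of length at most $n$, with $\alpha=1/L$, such that
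$$\rho(\mathbf M)\le1-\frac{c\log n}{2\kappa}$$
whenever $\kappa>1$ and the spectrum of $\mathbf H$ lies in $(0,\eta_nL]\cup\{L\}$. This includes every two-dimensional problem with $\kappa\ge1/\eta_n$.

**Theorem 3 (spanning data).**

(a) There is an absolute constant $\rho_*<1$ such that every spanning problem has a code of length $4$ with $\rho(\mathbf M)\le\rho_*$. All eight slots converge with factor at most $\rho_*$. The matrix $\bar{\mathbf A}$ is the same for all problems, and $\mathbf B$ and $\alpha$ depend only on the Hessians.

(b) Fix $n$ and $\delta\in(0,1)$, and let $d$ be sufficiently large. If $\mathbf H=\operatorname{diag}(1,1/d,\dots,1/d)$, then every code of length at most $n$ with $\operatorname{rank}\mathbf B\le2$ has $\rho(\mathbf M)>1-\delta$. In particular, (a) fails for lengths at most $3$.

**Theorem 4 (codes fixed in advance).** Fix a code and bounds $0<\mu<L$, with $\kappa=L/\mu$. For some $h\in[\mu,L]$, the one-dimensional problem with $\mathbf H_l=h/p$ has
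$$\rho(\mathbf M)\ge\frac{\kappa-1}{\kappa+3}>\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$

**Remark 1.** Both constructions have $\bar{\mathbf A}=\begin{pmatrix}\mathbf A&\mathbf 0\\ \mathbf A&\mathbf 0\end{pmatrix}$ with $\mathbf A$ positive. They therefore meet FLUE's additional conditions on diagonal entries and positive columns.

**Remark 2.** In Theorem 2(b) the ascent slots are never read. They are unstable and should be skipped. If all $2n$ slots are required to converge, commuting data allow no speed-up at all (Appendix B).

## 6 Conclusion

The gain from coding depends on what the code knows and on whether the Hessians commute. It is at most two without knowledge of the data, logarithmic at best for commuting data, and of order $\kappa$ for spanning data. Only the last gain can outweigh the cost of $2n$ rounds per cycle.

The lower bounds assume a common, fixed decoding matrix and a constant step. We make no claim about private or time-varying decoders. The constructions mark the limits of the algorithm and are not meant as practical codes: their constants are not optimized, and the length-four code needs all the Hessians.

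## Appendix A: Main Fundamental Theorem

Here $R$ is a large integer, and all implied constants are absolute. We start from a triangular matrix, whose spectrum is known exactly. We then append decoupled coordinates and make orthogonal changes of basis until the matrix is Metzler.

### A-1: The Symbol

Fix a smooth probability density $\nu$ supported in $[1,2]$, and define
$$\chi(x)=\int\frac{t\,\nu(t)}{t-x^2}\,dt\quad(\operatorname{Im}x>0),\qquad \varphi(\zeta)=-\sum_{k=1}^R\chi(4^kx),\quad x=i\,\frac{1-\zeta}{1+\zeta}.$$
As a Cauchy integral of a smooth density, $\chi$ extends smoothly to the real line. It is analytic at $0$ and $\infty$, and it is real when $x$ is real and $x^2\notin(1,2)$. So $\varphi$ is analytic in the unit disc and smooth on its closure.

For $\zeta=e^{i\theta}$ we have $x=\tan(\theta/2)$. The *level* of $\zeta$ is the largest $a\in\{0,\dots,R\}$ with $|x|\le4^{-a}$, or $0$ if there is none. Level $a$ has total length $O(4^{-a})$. It contains the arc
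$$I_a=\{\sqrt2\cdot4^{-a-1}\le x\le4^{-a}\},$$
whose length is of order $4^{-a}$. We write $\varphi[\zeta,\zeta']$ for the divided difference, which is the derivative when $\zeta=\zeta'$.

**Lemma 1.**

(a) If $\zeta,\zeta'$ have levels $a,b$, then
$$\varphi(\zeta)=-a+O(1),\qquad \varphi[\zeta,\zeta']=O\big((1+|a-b|)\,4^{\min(a,b)}\big).$$

(b) The function $\varphi$ is real on every $I_a$, and it attains every value in $[1-R,-1]$ on these arcs.

(c) Its Taylor coefficients $c_k$ are real, with $c_0=O(1)$ and $c_k=O(64^R/k^3)$ for $k\ge1$.

**Proof.** (a) For real $x$,
$$\chi(x)-1=O(x^2),\qquad \chi(x)=O(x^{-2}),\qquad \chi'(x)=O(\min(|x|,|x|^{-3})).$$
Summing geometric series gives $\varphi=-a+O(1)$ and $d\varphi/d\theta=O(4^a)$ on level $a$. Now let $a\le b$. If $|\zeta-\zeta'|\ge4^{-a-2}$, the first estimate bounds the divided difference. Otherwise the short arc between the two points stays in levels at most $a+1$, and the second estimate applies.

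(b) On $I_a$ we have $(4^kx)^2\le1$ for $k\le a$ and $(4^kx)^2\ge2$ for $k>a$. So $\varphi$ is real there. Let $1\le a<R$, and put $\sigma=\sum_{j\ge1}2/(16^j-2)<1/5$.

At $x=4^{-a}$, the terms $\chi(4^kx)$ with $k<a$ are at least $1$, the term $k=a$ is at least $2$, and the rest sum to at least $-\sigma$. Thus $-\varphi\ge a+1-\sigma$.

At the other endpoint, the terms with $k\le a$ sum to at most $a+\sigma$, the term $k=a+1$ is at most $-1$, and the rest are negative. Thus $-\varphi\le a-1+\sigma$. By continuity, $\varphi(I_a)\supset[-a-\frac12,-a+\frac12]$.

(c) The function $\varphi$ is real on $(-1,1)$, and $0<\chi(4^ki)\le2\cdot16^{-k}$, which bounds $c_0$. The third derivative in $\theta$ is $O(64^R)$. For $|x|\le1$ this follows from the chain rule. For $|x|\ge1$, note that $\chi(4^kx)$ is an analytic function of $1/x$ of size $O(16^{-k})$ on $|1/x|\le2$. Three integrations by parts give the bound on $c_k$. ∎

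### A-2: A Triangular Matrix

Let $q=64^R+1$, and call the $q$-th roots of unity $\zeta_j$ *nodes*. Put $\mathbf T=\sum_{k<q}c_k\mathbf S^k$, where $\mathbf S$ is the nilpotent upper shift of order $q$. The only eigenvalue of $\mathbf T$ is $c_0$.

**Lemma 2.** $\mathbf T$ is orthogonally similar to a real matrix $\mathbf G+\mathbf E$ with the following structure.

- $\mathbf G$ is block diagonal. It has the scalar block $\varphi(1)$ and, for each conjugate pair of nodes, a normal $2\times2$ block with eigenvalues $\varphi(\zeta_j),\overline{\varphi(\zeta_j)}$. This block is diagonal when $\varphi(\zeta_j)$ is real.
- Give each coordinate the level of its node. Between coordinates of levels $a$ and $b$,
$$E_{jl}=O\big((1+|a-b|)\,4^{\min(a,b)}/q\big). \tag{2}$$

**Proof.** For the Fourier vectors $\mathbf f_j=q^{-1/2}(\zeta_j^s)_{0\le s<q}$ and $k<q$, direct summation gives
$$\mathbf f_j^*\mathbf S^k\mathbf f_l=\zeta_l^k\delta_{jl}-\frac1q\sum_{u=1}^k\zeta_j^u\zeta_l^{k-u}.$$
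With $\varphi_q(\zeta)=\sum_{k<q}c_k\zeta^k$, it follows that
$$\mathbf f_j^*\mathbf T\mathbf f_l=\varphi_q(\zeta_j)\delta_{jl}-\frac{\zeta_j}{q}\,\varphi_q[\zeta_j,\zeta_l].$$
Lemma 1(c) gives $\sum_{k\ge q}k|c_k|=O(1)$. So replacing $\varphi_q$ by $\varphi$ changes each entry by $O(1/q)$, and Lemma 1(a) gives (2) in the Fourier basis. Finally, replace each pair $\mathbf f_j,\bar{\mathbf f}_j$ by $\sqrt2\operatorname{Re}\mathbf f_j,\sqrt2\operatorname{Im}\mathbf f_j$. Conjugate nodes have the same level, so (2) persists. ∎

### A-3: Removing the Signs

**Lemma 3.** There is a real matrix $\mathbf Z$ of order at most $3q$ such that:

- its off-diagonal entries are positive, and its off-diagonal part has Euclidean operator norm $O(1)$;
- $\rho(\mathbf Z)=O(1)$;
- some diagonal entry equals $-R+O(1)$.

**Proof.** Start from $\mathbf G+\mathbf E$. Call a coordinate *real* if $\varphi$ is real at its node. To *append* $y$ means to take the direct sum with the $1\times1$ matrix $(y)$.

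Let $W_{ab}=(2/3)^{|a-b|}$ for $0\le a,b\le R$. This Toeplitz matrix has a Poisson kernel as its symbol, so $0\preceq\mathbf W\preceq5\mathbf I$. Let $\Lambda>0$ be a constant to be chosen at the end. The implied constants in Steps 1–4 do not depend on $\Lambda$.

*Step 1: Hubs.* The symmetric matrix
$$\mathbf Y=\operatorname{diag}(1-a)_{0\le a\le R}+\Lambda\mathbf W$$
has its $R+1$ eigenvalues in $[1-R,1+5\Lambda]$. We reserve one coordinate for each eigenvalue $y$, counted with multiplicity.

If $y>-1$, append $y$. Otherwise reserve a real coordinate whose node satisfies $\varphi(\zeta_j)=y+O(R4^R/q)$. Distinct such nodes exist by Lemma 1(b), because $\varphi'=O(4^R)$ and every $I_a$ contains far more than $R+1$ nodes.

Apply to the reserved coordinates the orthogonal transformation that takes $\operatorname{diag}(y)$ to $\mathbf Y$. Call the resulting coordinates *hubs*, and denote them by $\mathbf e_0,\dots,\mathbf e_R$. Every entry of $\mathbf E$ is $O(4^R/q)$. Hence the hub block equals $\mathbf Y$ up to entrywise error $O(R4^R/q)$, and the entries joining hubs to other coordinates are also $O(R4^R/q)$.

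*Step 2: Triples.* Consider a normal $2\times2$ block with non-real eigenvalues $\lambda,\bar\lambda$, together with a scalar block
$$r\ge\operatorname{Re}\lambda+\sqrt3\,|\operatorname{Im}\lambda|. \tag{3}$$
Their direct sum is orthogonally similar to the $3\times3$ circulant with diagonal entry $(r+2\operatorname{Re}\lambda)/3$ and off-diagonal entries $(r-\operatorname{Re}\lambda\pm\sqrt3\operatorname{Im}\lambda)/3$. This circulant is Metzler.

Fix a large absolute integer $s$. Match each non-real block of level $a>s$ with its own unreserved real coordinate of level $a-s$. There are $O(q4^{-a})$ such blocks, while $I_{a-s}$ supplies at least a constant times $q4^{s-a}$ unreserved coordinates. So at most half of the supply is used. For each non-real block of level $a\le s$, append $s$ as its partner. By Lemma 1(a), condition (3) holds in both cases when $s$ is large. Transform every triple into its circulant.

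*Step 3: Groups.* Group $a$ consists of hub $\mathbf e_a$, the triples built on blocks of level $a$, and the unused real coordinates of level $a$. Its number $N_a$ of non-hub coordinates satisfies $1\le N_a=O(q4^{-a})$. Let $\mathbf w_a$ be the unit vector on this group with entry $1/\sqrt2$ at the hub and $1/\sqrt{2N_a}$ elsewhere.

Step 2 mixes only three coordinates at a time, and their levels are within $s$ of the group index. So (2) still holds between non-hub coordinates, with $a,b$ now denoting groups. Moreover,
$$\frac{(1+|a-b|)\,4^{\min(a,b)}}{q}=O\Big(\frac{(1+|a-b|)\,2^{-|a-b|}}{\sqrt{N_aN_b}}\Big)=O\Big(\frac{W_{ab}}{\sqrt{N_aN_b}}\Big).$$
The errors involving a hub are $O(R4^R/q)=O((2/3)^R/\sqrt q)$. Our matrix therefore has the form
$$\bigoplus_a(\mathbf G_a-a\mathbf I)+\Lambda\sum_{a,b}W_{ab}\,\mathbf e_a\mathbf e_b^T+\mathbf E',\qquad |\mathbf E'_{ab}|\le O(1)\,W_{ab}\,\mathbf w_a\mathbf w_b^T, \tag{4}$$
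where $\mathbf E'_{ab}$ is the block between groups $a$ and $b$.

Each $\mathbf G_a$ is a direct sum of Metzler blocks of order at most $3$ with bounded entries, and the hub is a block of its own. In particular,
$$|\mathbf G_a|\mathbf w_a\le O(1)\,\mathbf w_a,\qquad \mathbf w_a^T|\mathbf G_a|\le O(1)\,\mathbf w_a^T.$$

*Step 4: Spreading the hubs.* Let
$$\boldsymbol\Xi_a=\mathbf I-\frac{2(\mathbf e_a-\mathbf w_a)(\mathbf e_a-\mathbf w_a)^T}{2-\sqrt2}$$
be the reflection of group $a$ that sends $\mathbf e_a$ to $\mathbf w_a$. Since $|\mathbf e_a-\mathbf w_a|\le\mathbf w_a$, we have $|\boldsymbol\Xi_a-\mathbf I|\le4\mathbf w_a\mathbf w_a^T$. Consequently
$$|\boldsymbol\Xi_a\mathbf G_a\boldsymbol\Xi_a-\mathbf G_a|\le O(1)\,\mathbf w_a\mathbf w_a^T,\qquad |\boldsymbol\Xi_a\mathbf E'_{ab}\boldsymbol\Xi_b|\le O(1)\,W_{ab}\,\mathbf w_a\mathbf w_b^T .$$
Conjugating (4) by $\bigoplus_a\boldsymbol\Xi_a$ thus gives
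$$\mathbf Z=\bigoplus_a(\mathbf G_a-a\mathbf I)+\mathbf V,\qquad |\mathbf V_{ab}-\Lambda W_{ab}\mathbf w_a\mathbf w_b^T|\le C_0W_{ab}\mathbf w_a\mathbf w_b^T,$$
with $C_0>0$ independent of $R$ and $\Lambda$.

Now choose $\Lambda=2C_0$. Then $\mathbf V$ is entrywise positive and $\|\mathbf V\|\le3C_0\|\mathbf W\|\le15C_0$. This gives the first and third properties. The eigenvalues of $\mathbf Z$ are $c_0$ and the appended numbers, all of which are $O(1)$. At most $q+R+1$ coordinates were appended. ∎

### A-4: Proof of Theorem 1

Take the largest $R$ with $3(64^R+1)\le n$. Divide $\mathbf Z$ by an absolute constant and reorder the coordinates. This gives a Metzler matrix $\mathbf Z'$, with off-diagonal part $\mathbf N$, such that
$$\rho(\mathbf Z')\le\tfrac18,\qquad \|\mathbf N\|\le\tfrac18,\qquad Z'_{11}\le-c'R$$
for an absolute constant $c'>0$.

The matrix $\mathbf P=\mathbf N+\operatorname{diag}(\frac12,0,\dots,0)$ has Perron root $r\in[\frac12,\frac58]$. Normalize its positive left and right Perron vectors by $u_1=v_1=1$. By the eigenvector equations, the remaining part of each vector has norm at most $\frac{1/8}{r-1/8}\le\frac13$. Hence $\mathbf u^T\mathbf v\le\frac{10}9$. Define
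$$\mathbf A=\operatorname{diag}(\mathbf v)^{-1}\big(\mathbf P+(1-r)\mathbf I\big)\operatorname{diag}(\mathbf v),\qquad \beta_j=A_{jj}-Z'_{jj}.$$
The matrix $\mathbf A$ is positive and stochastic, with $\pi_j=u_jv_j/\mathbf u^T\mathbf v$. So $\pi_1\ge0.9$.

Since $A_{jj}\ge\frac38$ and $Z'_{jj}\le\rho(\mathbf Z')\le\frac18$, every $\beta_j$ is positive. Therefore $\boldsymbol\pi^T\boldsymbol\beta\ge0.9\,c'R\ge c\log n$. Finally, $\mathbf A-\operatorname{diag}(\boldsymbol\beta)$ is similar to $\mathbf Z'$. ∎

## Appendix B: Rate of Convergence for Commuting Data

**Proof of Theorem 2(a).** We may assume $\rho(\mathbf M)\le1$. In a common eigenbasis of the $\mathbf H_l$, the matrix $\mathbf M$ splits into blocks $\mathbf A-\operatorname{diag}(\mathbf h)$. By (1), a block belonging to the eigenvalue $\lambda$ of $\mathbf H$ has $\boldsymbol\pi^T\mathbf h=\bar\alpha\lambda$.

Lemma 7, applied to a block with $\lambda=L$, gives $\bar\alpha L\le2+\lceil\log_22n\rceil$. Lemma 6, applied to a block with $\lambda=\mu$, gives $\rho(\mathbf M)\ge1-\bar\alpha\mu$. Together these prove the bound. ∎

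For Remark 2, form the same blocks on all $2n$ slots. Each block is Metzler and has diagonal entries $\bar A_{ii}-h_i$ and $\bar A_{n+i,n+i}+h_i$. Stability therefore forces $|h_i|<1$. Then $\bar\alpha L<1$ and $\rho(\mathbf M)>1-1/\kappa$, which is slower than gradient descent.

**Proof of Theorem 2(b).** Take $\mathbf A$ and $\boldsymbol\beta$ from Theorem 1, and put $\mathbf B=\boldsymbol\beta\mathbf 1^T$. Row $i$ of $\mathbf A$, divided by $(\mathbf A\boldsymbol\beta)_i>0$, is a decoding vector. So the matrix $\bar{\mathbf A}$ of Remark 1 defines a code.

With $\alpha=1/L$, the blocks of $\mathbf M$ are $\mathbf A-t\operatorname{diag}(\boldsymbol\beta)$ with $t=\lambda/L$. At $t=1$ the spectral radius is at most $\frac18$. As $t\downarrow0$ it equals $1-t\,\boldsymbol\pi^T\boldsymbol\beta+o(t)$, by Lemma 8 and the positivity of $\mathbf A$. A sufficiently small $\eta_n$ gives the claim. ∎

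## Appendix C: Rate of Convergence for Spanning Data

### C-1: Length Four Suffices

We first find coded Hessians that decode to zero and nevertheless contract every direction.

**Lemma 4.** There are a positive stochastic $4\times4$ matrix $\mathbf A$ and symmetric $2\times2$ matrices $\mathbf K_1,\dots,\mathbf K_4$ of norm at most $0.99$ such that
$$\sum_jA_{ij}\mathbf K_j=\mathbf 0\quad\text{for all }i,\qquad \rho\big(\mathbf A\otimes\mathbf I_2-\operatorname{diag}(\mathbf K_j)\big)<1 .$$

**Proof.** We choose positive parameters $\epsilon,t,\eta$ in this order. Let
$$\mathbf r_1=(1-\eta t,\ 0,\ \eta t,\ 0),\qquad \mathbf r_2=(0,\ 1-\eta-\eta\epsilon,\ \eta\epsilon,\ \eta),$$
and let $\mathbf A_0$ have rows $\mathbf r_1,\mathbf r_2,\mathbf r_2,\mathbf r_1$. Put $\mathbf K_3=\frac14\mathbf 1\mathbf 1^T$, $\mathbf K_4=\operatorname{diag}(-0.99,\,0.9)$, and
$$\mathbf K_1=-\frac{\eta t\,\mathbf K_3}{1-\eta t},\qquad \mathbf K_2=-\frac{\eta(\epsilon\mathbf K_3+\mathbf K_4)}{1-\eta-\eta\epsilon}. \tag{5}$$
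Both $\mathbf r_1$ and $\mathbf r_2$ annihilate $(\mathbf K_j)_j$. Write $\mathbf S_j=\mathbf I+\mathbf K_j$.

At $\eta=0$, the matrix $\mathbf A_0\otimes\mathbf I-\operatorname{diag}(\mathbf K_j)$ acts by
$$(\mathbf x_1,\mathbf x_2,\mathbf x_3,\mathbf x_4)\mapsto(\mathbf x_1,\ \mathbf x_2,\ \mathbf x_2-\mathbf K_3\mathbf x_3,\ \mathbf x_1-\mathbf K_4\mathbf x_4).$$
Four of its eigenvalues lie inside the unit disc. The eigenvalue $1$ is semisimple, with eigenspace $\mathbf x_3=\mathbf S_3^{-1}\mathbf x_2$, $\mathbf x_4=\mathbf S_4^{-1}\mathbf x_1$. By Lemma 8 it splits into the values $1+\eta\lambda+o(\eta)$, where $\lambda$ runs over the eigenvalues of
$$\mathbf J=\begin{pmatrix}-t(\mathbf I-\mathbf K_3)&t\,\mathbf S_3^{-1}\\ \mathbf S_4^{-1}&-\boldsymbol\Omega\end{pmatrix},\qquad \boldsymbol\Omega=\mathbf I-\mathbf K_4-\frac{\epsilon}{12}\mathbf 1\mathbf 1^T .$$
Here we used $\mathbf S_3^{-1}=\mathbf I-\frac16\mathbf 1\mathbf 1^T$. It suffices to put the eigenvalues of $\mathbf J$ in the open left half-plane.

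Suppose $\boldsymbol\Omega\succ0$. As $t\downarrow0$, two eigenvalues of $\mathbf J$ tend to those of $-\boldsymbol\Omega$. By Lemma 8 again, the other two are $t\lambda+o(t)$, where $\lambda$ is an eigenvalue of
$$\boldsymbol\Sigma=-(\mathbf I-\mathbf K_3)+\mathbf S_3^{-1}\boldsymbol\Omega^{-1}\mathbf S_4^{-1}.$$
So it is enough to arrange $\operatorname{tr}\boldsymbol\Sigma<0<\det\boldsymbol\Sigma$. Define
$$\mathbf u=(\mathbf I-\mathbf K_4)^{-1}\mathbf 1=\big(\tfrac{100}{199},\,10\big)^T,\qquad \mathbf v=\mathbf S_4^{-1}\mathbf u=\big(\tfrac{10000}{199},\,\tfrac{100}{19}\big)^T .$$
For $0<\epsilon<12/\mathbf 1^T\mathbf u$ we have $\boldsymbol\Omega\succ0$ and
$$\boldsymbol\Omega^{-1}=(\mathbf I-\mathbf K_4)^{-1}+g\,\mathbf u\mathbf u^T,\qquad g=\frac{\epsilon}{12-\epsilon\,\mathbf 1^T\mathbf u},$$
and $g$ takes every positive value. Therefore
$$\boldsymbol\Sigma=\mathbf S_3^{-1}(\boldsymbol\Pi+g\,\mathbf u\mathbf v^T),\qquad \boldsymbol\Pi=\operatorname{diag}(\mathbf v)-\mathbf I+\tfrac18\mathbf 1\mathbf 1^T\succ0 .$$

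Both entries of $\boldsymbol\Pi^{-1}\mathbf u$ are positive, because $\Pi_{22}u_1>2>u_2/8$ and $\Pi_{11}u_2>u_1/8$. Hence
$$\det\boldsymbol\Sigma=\det(\mathbf S_3^{-1}\boldsymbol\Pi)\,\big(1+g\,\mathbf v^T\boldsymbol\Pi^{-1}\mathbf u\big)>0 .$$
The coefficient of $g$ in $\operatorname{tr}\boldsymbol\Sigma$ is
$$\mathbf v^T\mathbf u-\tfrac16(\mathbf 1^T\mathbf v)(\mathbf 1^T\mathbf u)<78-97<0 .$$
Choose $g$ large, then $t$ small, then $\eta$ small. This gives spectral radius less than $1$ for $\mathbf A_0$.

Finally, put $\mathbf A=(1-\theta)\mathbf A_0+\frac\theta2\mathbf 1(\mathbf r_1+\mathbf r_2)$ with $\theta>0$ small. This matrix is positive, still annihilates $(\mathbf K_j)_j$, and keeps the spectral radius below $1$. ∎

**Proof of Theorem 3(a).** Split an orthonormal eigenbasis of $\mathbf H$ into pairs. If $d$ is odd, leave one eigenvector with eigenvalue $L$ unpaired. Let $\hat{\mathbf K}_j$ act as $\mathbf K_j$ on each pair and as zero on the unpaired vector. Take $\alpha=\gamma/L$, where $\gamma<0.01$ is a small positive absolute constant.

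Since the data are spanning, there are $\mathbf b_3,\mathbf b_4\in\mathbb R^p$ with $\alpha\sum_lb_{jl}\mathbf H_l=\hat{\mathbf K}_j$ for $j=3,4$. Define $\mathbf b_1,\mathbf b_2$ from them by the linear formulas (5), and let row $j$ of $\mathbf B$ be $(\mathbf 1+\mathbf b_j)^T$. Then $\operatorname{rank}\mathbf B\le3$ and $\mathbf A\mathbf B=\mathbf 1\mathbf 1^T$. With $\bar{\mathbf A}$ as in Remark 1 we obtain a code, and $\mathbf C_j=\hat{\mathbf K}_j+\gamma\mathbf H/L$.

On each pair, $\mathbf M$ differs from the fixed $8\times8$ matrix of Lemma 4 by at most $\gamma$ in norm. On the unpaired vector it equals $\mathbf A-\gamma\mathbf I$. For a small fixed $\gamma$, continuity of eigenvalues bounds all these spectral radii by one constant less than $1$.

The ascent slots contribute only the diagonal blocks $\mathbf C_j$ of a block triangular matrix, and $\|\mathbf C_j\|\le0.99+\gamma<1$. ∎

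### C-2: Length Three Does Not Suffice

For the Hessian in Theorem 3(b), a rank-two code is a low-rank perturbation of a commuting one. Such a perturbation can move many eigenvalues of a non-normal matrix, so we compare traces of a test function instead. For $t>0$ and $0<s\le\frac12$, let
$$g_s(z)=\frac{1-e^{-sz}}{s},\qquad F(z)=\exp\big(t\,g_s(z)\big).$$
The function $F$ is entire, and $|F|\le e^{t/s}$ on $|\operatorname{Im}z|\le2$. As $s\to0$, it tends to $e^{tz}$ locally uniformly.

**Lemma 5.** Fix $m$ and $t$, and put $\gamma_m=m^{-2\,m!}$. For all sufficiently small $s$, we have $\operatorname{Re}\operatorname{tr}F(\mathbf Y)\ge\gamma_m/2$ for every irreducible Metzler matrix $\mathbf Y$ of order $m$ with Perron root $r\ge0$ and spectrum in $|\operatorname{Im}z|\le1$.

**Proof.** We first show that
$$\operatorname{tr}e^{\tau(\mathbf Y-r\mathbf I)}\ge\gamma_m\qquad(\tau\ge0). \tag{6}$$
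After a diagonal similarity, $\mathbf P=e^{\tau(\mathbf Y-r\mathbf I)/m!}$ is stochastic. Among any $m+1$ successive states of its Markov chain, two coincide. There are at most $m^2$ pairs of times, so $(\mathbf P^k)_{ii}\ge m^{-2}$ for some $i$ and some $1\le k\le m$. Then $(\mathbf P^{m!})_{ii}\ge\gamma_m$, which proves (6).

Next, $F(r+w)=F(r)\exp(\tau g_s(w))$, where $\tau=te^{-sr}\in(0,t]$ and $F(r)\ge1$. So it suffices to show
$$\operatorname{Re}\sum_w\exp(\tau g_s(w))\ge\gamma_m/2,$$
where $w=-a+iy$ runs over the eigenvalues of $\mathbf Y-r\mathbf I$. These have $a\ge0$ and $|y|\le1$, and
$$\operatorname{Re}g_s(w)\le\frac{1-e^{sa}\cos s}{s}\le s-\frac a2,\qquad |\operatorname{Im}g_s(w)|\le e^{sa}.$$

Suppose the bound fails along a sequence of matrices with $s\to0$. Pass to a subsequence on which $\tau\to\tau_0$ and each $w$ either converges or has $a\to\infty$.

If $\tau_0>0$, every term equals $e^{\tau w}+o(1)$. By (6), the real part of the sum is at least $\gamma_m-o(1)$.

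If $\tau_0=0$, a term with $\tau e^{sa}\le1$ has argument at most $1$ in absolute value, so its real part is positive. Every other term has modulus at most $e^{(\tau-\cos s)/s}=o(1)$. The term $w=0$ equals $1$, so the real part of the sum is at least $1-o(1)$.

Both cases give a contradiction. ∎

**Proof of Theorem 3(b).** Suppose $\rho(\mathbf M)\le1-\delta$. There are finitely many possible values of $m\le2n$, and implied constants may depend on $n$ and $\delta$. We use the weighted inner product of Lemma 7. That lemma and (1) give $\|\mathbf C_j\|=O(\log d)$ and $\bar\alpha=O(\log d)$.

The row space of $\mathbf B$ contains $\mathbf 1^T$ and has dimension at most $2$. Hence $\mathbf C_j=\beta_j\mathbf H+k_j\mathbf K$ for scalars $\beta_j,k_j$ and one symmetric matrix $\mathbf K$.

Put $\mathbf X=\mathbf M-(1-\delta/2)\mathbf I$. Obtain $\mathbf X_0$ from $\mathbf X$ by setting to zero the $m$ rows and $m$ columns that belong to the first model coordinate. On the other coordinates $\mathbf H=\mathbf I/d$. Diagonalizing the compression of $\mathbf K$ therefore splits $\mathbf X_0$ into a zero block and $d-1$ blocks
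$$\mathbf A-\operatorname{diag}(\mathbf h)-(1-\delta/2)\mathbf I,\qquad \boldsymbol\pi^T\mathbf h=\bar\alpha/d .$$
By Lemma 6, these blocks have nonnegative Perron roots when $d$ is large. The numerical ranges of $\mathbf X$ and $\mathbf X_0$ lie in the region $|\operatorname{Im}z|\le1$, $|\operatorname{Re}z|\le O(\log d)$.

The eigenvalues of $\mathbf X$ lie in a fixed compact subset of $\operatorname{Re}z\le-\delta/2$. Choose $t$ large and then $s$ small, independently of $d$, so that $|F|\le\gamma_m/(4m)$ on this set and Lemma 5 applies. Then
$$|\operatorname{tr}F(\mathbf X)|\le\frac{\gamma_md}4,\qquad \operatorname{Re}\operatorname{tr}F(\mathbf X_0)\ge\frac{\gamma_m(d-1)}2. \tag{7}$$

Surround both numerical ranges, at distance at least $1$, by a rectangle of perimeter $O(\log d)$ inside $|\operatorname{Im}z|\le2$. Both resolvents have norm at most $1$ on it. The difference $\mathbf X-\mathbf X_0$ has rank at most $2m$, so its trace norm is $O(\log d)$. Cauchy's formula gives
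$$\operatorname{tr}F(\mathbf X)-\operatorname{tr}F(\mathbf X_0)=\frac1{2\pi i}\oint F(z)\operatorname{tr}\big[(z-\mathbf X)^{-1}(\mathbf X-\mathbf X_0)(z-\mathbf X_0)^{-1}\big]dz=O(\log^2d).$$
This contradicts (7) for large $d$.

For the last assertion, a code of length at most $3$ has $\operatorname{rank}\mathbf B\le2$. Spanning data with the stated $\mathbf H$ are obtained from any spanning data by a congruence. ∎

## Appendix D: Rate of Convergence for Codes Fixed in Advance

**Proof of Theorem 4.** On these problems $\mathbf M(h)=\mathbf A-h\operatorname{diag}(\boldsymbol\beta)$, with $\boldsymbol\beta$ independent of $h$. Let $\bar\rho$ be the maximum of $\rho(\mathbf M(h))$ over $[\mu,L]$.

The polynomial $\operatorname{tr}\mathbf M(h)^{2k}$ has leading coefficient $\sum_j\beta_j^{2k}$, and its modulus is at most $m\bar\rho^{\,2k}$ on $[\mu,L]$. The extremal property of Chebyshev polynomials gives
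$$2\Big(\frac{L-\mu}4\Big)^{2k}\sum_j\beta_j^{2k}\le m\bar\rho^{\,2k}.$$
Letting $k\to\infty$ yields $\max_j|\beta_j|\le4\bar\rho/(L-\mu)$.

Lemma 6 at $h=\mu$ now gives $\bar\rho\ge1-4\bar\rho/(\kappa-1)$, that is, $\bar\rho\ge(\kappa-1)/(\kappa+3)$. The second inequality of the theorem follows from $(\kappa+1)^2>(\kappa-1)(\kappa+3)$. ∎

## Appendix E: Preliminary Lemmas

In Lemmas 6 and 7, $\mathbf A$ is irreducible and stochastic of order $m$, with stationary distribution $\boldsymbol\pi$.

**Lemma 6** (a consequence of Cohen, 1981). The Perron root $r$ of $\mathbf A-\operatorname{diag}(\mathbf h)$ is at least $1-\boldsymbol\pi^T\mathbf h$.

**Proof.** Let $\mathbf v>0$ be a Perron vector. By Jensen's inequality and stationarity,
$$r+\boldsymbol\pi^T\mathbf h=\sum_{i,j}\pi_iA_{ij}\frac{v_j}{v_i}\ge\exp\Big(\sum_{i,j}\pi_iA_{ij}\log\frac{v_j}{v_i}\Big)=1.\qquad∎$$

**Lemma 7** (after Kahan, 1973, 1975). Let $\mathbf M=\mathbf A\otimes\mathbf I_d-\operatorname{diag}(\mathbf C_j)$ with real symmetric $\mathbf C_j$, and use the inner product $\sum_j\pi_j\mathbf x_j^*\mathbf y_j$. Then $\|\mathbf M-\mathbf M^*\|\le2$. If $\rho(\mathbf M)\le1$, then
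$$\max_j\|\mathbf C_j\|\le2+\lceil\log_2(md)\rceil.$$

**Proof.** By Jensen's inequality $\mathbf A\otimes\mathbf I$ is a contraction, and $\operatorname{diag}(\mathbf C_j)$ is self-adjoint. This gives the first claim.

Put $\mathbf M$ in upper triangular Schur form. Bisecting the index set repeatedly writes the strictly upper part as a sum of $\lceil\log_2(md)\rceil$ matrices $\mathbf U_k$. Each is a direct sum of upper right corners, and each corner is a submatrix of $\mathbf M-\mathbf M^*$. So $\|\mathbf U_k+\mathbf U_k^*\|\le2$, and
$$\tfrac12\|\mathbf M+\mathbf M^*\|\le1+\lceil\log_2(md)\rceil .$$
Subtracting the self-adjoint part of $\mathbf A\otimes\mathbf I$ finishes the proof. ∎

**Lemma 8** (Kato, 1976, Chapter II). Let $\mathbf X(\eta)$ be analytic near $0$, and let $\lambda_0$ be a semisimple eigenvalue of $\mathbf X(0)$. Let the columns of $\mathbf V$ and $\mathbf U$ be bases of its right and left eigenspaces, with $\mathbf U^T\mathbf V=\mathbf I$. Then the eigenvalues of $\mathbf X(\eta)$ near $\lambda_0$ are $\lambda_0+\eta\lambda+o(\eta)$, where $\lambda$ runs over the eigenvalues of $\mathbf U^T\mathbf X'(0)\mathbf V$.
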